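# Large covariance matrices in factor models beyond the range of thresholding: the exact minimax risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of the error covariance matrix of a normal factor model with $p$ variables, $n+1$ observations and $o(n)$ observed factors. The matrix has eigenvalues in a fixed interval $[m,M]$ and at most $s$ nonzero off-diagonal entries per row. We assume $n=o(s\log p)$, so that thresholding is inconsistent. If also $s\log s+s^{1/2+\delta}\log p=o(n)$ for some $\delta>0$, we prove that the minimax mean squared error converges to $(M-m)^2/16$. The usual shrinkage and entrywise thresholding estimators have asymptotically at least four times this maximum risk. The range is nonempty only when $p$ grows faster than every power of $n$, and its exponents $1$ and $1/2$ are sharp. In the same range we find the exact minimax entropy risk for sparse covariance matrices and for sparse precision matrices. These two limits are bounded uniformly in $M/m$. Our estimators require exhaustive search, and their risk bounds also hold for non-normal errors generated by i.i.d. components with finite variance.

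## 1 Background and outline

### 1.1 Background (1): shrinkage and thresholding

There are two main approaches to estimating a large covariance matrix.

- **Shrinkage** moves the sample covariance matrix toward a simple target, linearly or nonlinearly (Ledoit and Wolf (2004, 2012)). It is meant for problems in which consistency is impossible, and it is judged by its limiting risk.
- **Thresholding** assumes sparsity (Bickel and Levina (2008), Cai and Liu (2011)). With $s$ nonzero entries per row, its normalized mean squared error (MSE) is $O(s\log p/n)$. Cai and Zhou (2012) and Rigollet and Tsybakov (2012) proved matching rates in regimes where consistency is possible.

### 1.2 Background (2): factor models

Both approaches have been combined with observed factors. Fan, Liao and Mincheva (2011) threshold the residual covariance matrix. Ledoit and Wolf (2003) shrink toward a strict factor model.

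The report *Improved linear shrinkage estimators of large structured covariance matrices* (see also Ikeda and Kubokawa (2016)) shrinks the residual part and the factor part with separate weights. It optimizes the weights under MSE and offers the result as an alternative to thresholding.

### 1.3 The question and the present results

Suppose that the error covariance matrix is too dense for thresholding to work. Is it then optimal to give up sparsity and shrink? We show that over a wide range it is not, and we find the optimal risk there.

Put $\Delta=(M-m)/2$. The constant estimator $(M+m)I/2$ has maximum MSE $\Delta^2$. For $\log p=n^\kappa$ and $s=n^\beta$, with $0<\kappa<1$ and $\beta>0$, the results read as follows.

| Range | Limiting minimax MSE |
|---|---|
| $\beta<1-\kappa$ | $0$ (known) |
| $1-\kappa<\beta<\min(1,\,2-2\kappa)$ | exactly $\Delta^2/4$ |
| $\beta>2-2\kappa$ | at least $\Delta^2/3$ |
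| $\beta>1$ | exactly $\Delta^2$ |

Thus three quarters of the maximum risk can be removed with roughly $s+\sqrt s\log p$ observations. Removing the last quarter takes roughly $s\log p$. To my knowledge, neither the constant nor the threshold $\sqrt s\log p$ has appeared in the literature on this problem.

The main step is a structure theorem. Every bounded sparse matrix is the sum of a part with a short description and a part that behaves like an operator on a tree. The first part can be learned. The second is limited by the spectral interval.

Several ideas in the proof come from elsewhere.

- Describing a graph by a small sample of it goes back to Kleitman and Winston (1982).
- Our merging of edges is modelled on the foldings of Stallings (1983).
- The factor $1/4$ is a bound of Alon–Boppana type. For weighted graphs of large girth, see Srivastava and Trevisan (2018).
- Section 3.5 uses the equation for operator-valued semicircular elements (Speicher (1998)) and a standard stability argument for it (Ajanki, Erdős and Krüger (2019)).

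## 2 The minimax risk

### 2.1 The factor model and the losses

Let $N=n+1$ and
$$y_i=\alpha+Bx_i+\epsilon_i,\qquad \epsilon_i\sim N_p(0,\Psi),\quad x_i\sim N_q(\mu_2,\Sigma_{22}),\quad i=1,\dots,N,$$
with all $\epsilon_i$ and $x_i$ independent. We observe $(y_i,x_i)$. The parameters $\alpha,B,\mu_2$ and $\Sigma_{22}>0$ are unrestricted, and $\Sigma_{11}=\mathrm{Cov}(y_i)=\Psi+B\Sigma_{22}B^T$.

Fix $0<m<M$, and let $\mathbb S$ be the set of symmetric matrices with spectrum in $[m,M]$. A matrix is *$s$-sparse* if each row has at most $s$ nonzero off-diagonal entries. We treat two cases.

**(C1)** $\Psi\in\mathbb S$ and $\Psi$ is $s$-sparse.

**(C2)** $\Psi\in\mathbb S$ and $\Psi^{-1}$ is $s$-sparse.

Write $\tau=p^{-1}\mathrm{tr}$ and $\|A\|_r=(\tau|A|^r)^{1/r}$, and let $\|A\|$ be the operator norm. The squared error loss and the entropy loss are
$$L_1(\Psi,Z)=\|Z-\Psi\|_2^2,\qquad L_2(\Psi,Z)=\tau(Z^{-1}\Psi)+\tau\log Z-\tau\log\Psi-1 .$$

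Let $R_1$ and $R_2$ be the minimax risks for $L_1$ and $L_2$ in case (C1). Let $R_3$ be the minimax risk for $L_2$ in case (C2). The infima are over all estimators. With $\zeta=(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$, put
$$r_1=\frac{\Delta^2}{4},\qquad r_2=\log(1+\zeta^2)-\frac{\zeta^2}{2},\qquad r_3=\frac{\zeta^2}{2}.$$
For every $M/m$ we have $r_2<\log2-1/2<0.194$ and $r_3<1/2$.

### 2.2 Main results

We use the following assumptions.

**(A1)** $n,p,s\to\infty$, $q=o(n)$ and $\log s=o(\log p)$.

**(A2)** $s\log s+s^{1/2+\delta}\log p=o(n)$ for some $\delta>0$.

**(A3)** $n=o(s\log p)$.

**Theorem 2.1.** *Under (A1)–(A3), $R_i\to r_i$ for $i=1,2,3$.*

*Under (A1) and (A2) alone, there are estimators whose maximum risks are at most $r_i+o(1)$. These upper bounds remain valid when $\epsilon_i=\Psi^{1/2}u_i$, where the components of the $u_i$ are i.i.d. from a fixed distribution with mean $0$ and variance $1$.*

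The next theorem shows that neither exponent in (A2) can be lowered.

**Theorem 2.2.** *Assume (A1).*

1. *If $n=o(\sqrt s\log p)$, then $\liminf R_1\ge\Delta^2/3$.*
2. *If $n=o(s)$, or if $n=o(s^\kappa\log p)$ for every $\kappa>0$, then $R_1\to\Delta^2$.*

**Proposition 2.3.** *Assume (A1) and (A3). The maximum MSE in case (C1) is at least $\Delta^2-o(1)$ for any estimator of $\Psi$ of either of these types:*

*(a) a diagonal matrix plus a matrix of rank at most $N$;*

*(b) a matrix whose $(a,b)$ entry depends only on the observations of variables $a,b$ and of the factors.*

Type (a) includes linear shrinkage of the residual covariance matrix toward a spherical or diagonal target, with any data-dependent weight. It also includes nonlinear shrinkage of its eigenvalues. Type (b) includes universal and adaptive thresholding with a nonrandom tuning constant.

**Corollary 2.4.** *Under (A1)–(A3), the minimax $L_2$ risk for $\Sigma_{11}$ tends to $r_2$ in case (C1) and to $r_3$ in case (C2), with no restriction on the strength of the factors.*

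## 3 Construction of the estimators

### 3.1 Selection from a list

The upper bounds rest on the following deterministic result.

**Theorem 3.1.** *For all $\varepsilon,\delta>0$ there is $C$ such that, for all large $s$ and all $p>s$, there is a set $\mathcal N\subset\mathbb S$ with*
$$\log|\mathcal N|\le Cp\,(s\log s+s^{1/2+\delta}\log p)$$
*and the following property. In case (C1), some $Z\in\mathcal N$ has $L_1(\Psi,Z)\le r_1+\varepsilon$ and $L_2(\Psi,Z)\le r_2+\varepsilon$. In case (C2), some $Z\in\mathcal N$ has $L_2(\Psi,Z)\le r_3+\varepsilon$.*

*Proof of the upper bounds in Theorem 2.1.* By (A2), we may let $\varepsilon\to0$ so slowly that $\log|\mathcal N|=o(np)$. Let $\hat S$ be the residual covariance matrix with divisor $n-q$. Choose $\hat\Psi\in\mathcal N$ to minimize
$$\|Z-\hat S\|_2^2\quad\text{for }L_1,\qquad \tau(Z^{-1}\hat S)+\tau\log Z\quad\text{for }L_2 .$$
Its loss exceeds the smallest loss in $\mathcal N$ by at most $4\max_Z|\tau(Z(\hat S-\Psi))|$, where $Z$ ranges over the members of $\mathcal N$ and their inverses.

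Let $Q$ be the residual projection, and stack the $u_i$ into a vector $u$. Then
$$(n-q)p\,\tau(Z\hat S)=u^T(Q\otimes\Psi^{1/2}Z\Psi^{1/2})u,$$
and the matrix of this form has bounded norm. Replace each component of $u$ by a centered truncation with error variance at most $\eta^2$. The largest change in these forms has expectation $O(\eta np)$.

Given the factors, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) shows that a truncated form deviates from its mean by $tnp$ with probability at most $2\exp\{-c_\eta np\min(t,t^2)\}$. Take a union bound, integrate over $t$, and let $\eta\to0$. The expected excess loss is $o(1)$, uniformly in $\Psi$. ∎

The rest of this section proves Theorem 3.1.

### 3.2 Bundles of edges

In Sections 3.2–3.4, $\Phi$ is a symmetric $s$-sparse matrix with $\|\Phi\|\le1$. We take $0<\delta<1/2$, $D=s^{1/2+\delta}$ and $s$ large.

Let $\mathcal G$ be the graph on $[p]=\{1,\dots,p\}$ given by the nonzero off-diagonal entries of $\Phi$. An *arc* is an oriented edge $(a,b)$, with tail $a$ and head $b$. Its *weight* is $w(a,b)=\Phi_{ab}^2+1/s$, and weights of sets are sums. Thus
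$$\sum w(a,b)\le2p,\qquad w(a,b)\ge1/s,\qquad|\Phi_{ab}|\le\sqrt s\,w(a,b).\tag{3.1}$$

A *bundling* is a partition of the arcs into cells of two kinds. *Known* cells are closed under reversal. The other cells, called *bundles*, come in pairs $\gamma\ne\bar\gamma$ that are reversals of each other. The *graph* $H$ of the bundling joins two vertices if they are tails of arcs in one cell. In particular, $H$ contains the known arcs.

Fix an even integer $\rho$. We start with every arc as its own bundle and allow two moves.

- **Reveal.** Replace $\gamma,\bar\gamma$ by the known cell $\gamma\cup\bar\gamma$. This move is *free* if some arc of $\gamma$ has its ends within $H$-distance $\rho+1$. Otherwise it is *paid*.
- **Merge.** Suppose that an arc of $\gamma$ and an arc of $\gamma'\notin\{\gamma,\bar\gamma\}$ have tails within $H$-distance $\rho$ and heads within $H$-distance $\rho$. Form the bundles $\gamma\cup\gamma'$ and $\bar\gamma\cup\bar\gamma'$. This move is free.

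A bundle of weight above $1/D$ is always revealed at once. By (3.1), this rule causes at most $pD$ paid moves in total. It also ensures that every cell has at most $\max(2,4s/D)\le s$ arcs. Hence $H$ has degree at most $s^2$. Moves only add edges to $H$.

A bundling is *closed* if no free or compulsory move remains. A closed bundling has two properties.

**(B1)** An arc with ends within $H$-distance $\rho+1$ is known.

**(B2)** If two arcs are not known, and their tails are within $\rho$ and their heads are within $\rho$, then they lie in the same bundle.

In (B2), the arcs cannot lie in $\gamma$ and $\bar\gamma$, since (B1) would then apply.

**Lemma 3.2.** *Over all $\Phi$, the number of graphs $H$ obtainable with at most $h$ paid moves is at most $\exp\{C_\rho(ps\log s+h\log p)\}$.*

*Proof.* Name each arc by its tail and an index in $[s]$, and order the names. The graph $H$ is determined by the partition of the names. Every move consists of one or two unions of cells. A cell occurring at any time is identified by one of its names and its size, because the cells containing a given name form a chain.

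Store a record of each union at the larger of the least names of the two cells. No name is used twice. The record gives the size of the cell containing that name and identifies the other cell. For a paid union, this takes $O(\log p)$ bits.

For a free union, the two cells are linked by a chain of at most $\rho+3$ cells in which consecutive cells share a tail. Each cell is identified from the preceding one by three numbers in $[s]$: the rank of an arc in the preceding cell, the index of an arc with the same tail, and a size. This takes $O(\rho\log s)$ bits.

The order of the unions need not be recorded. A decoder executes any record all of whose cells it has already constructed. It constructs only cells that really occurred, and the earliest unexecuted record is always executable. ∎

Let $F$ be the free group with one generator for each pair of bundles, with $\bar\gamma=\gamma^{-1}$. The *label* of an arc is its bundle. Known arcs and diagonal entries have label $1$. Walks may take diagonal steps, and the label of a walk is the product of the labels of its steps.

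Let $A$ be the part of $\Phi$ with label $1$, and $X_\gamma$ the part on $\gamma$. Define the *lift*
$$\tilde\Phi=A\otimes1+\sum_\gamma X_\gamma\otimes\lambda_\gamma\quad\text{on }\ell^2([p]\times F),$$
where $(\lambda_\gamma f)(g)=f(g\gamma)$. The sets $[p]\times\{g\}$ are called *sheets*. They are the vertices of the Cayley tree of $F$.

Let $\mathcal E$ take the matrix coefficient of $\lambda_1$. Thus $\mathcal E(\tilde\Phi^j)$ is the part of $\Phi^j$ that comes from walks with label $1$. Extend the trace by $\tau=\tau\circ\mathcal E$. Let $\tilde{\mathcal G}$ be the graph formed by the lifted arcs and a copy of $H$ on each sheet.

**Lemma 3.3.** *For a closed bundling, the compression of $\tilde\Phi$ to any ball of radius $\rho/2$ in $\tilde{\mathcal G}$ has norm at most $3$. Hence $\|\tilde\Phi\|_r\le3$ for $r\le\rho$. The same holds after any pairs $X_\gamma,X_{\bar\gamma}$ are deleted.*

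*Proof.* A path that leaves a sheet through $\gamma$ can return only through $\bar\gamma$. Both ends of this excursion are tails of $\gamma$, so they are equal or adjacent in $H$. Therefore the ball meets each sheet in a set of $H$-diameter at most $\rho$.

Let $\xi\in\mathbb R^p$ be supported on such a set. By (B1) and (B2), the vectors $A\xi$ and $X_\gamma\xi$ have pairwise disjoint supports. So
$$|A\xi|^2+\sum_\gamma|X_\gamma\xi|^2=|\Phi\xi|^2\le|\xi|^2 .$$
Root the tree of sheets at the center of the ball. The part of the compression within sheets has norm at most $1$. So does the part leading away from the root, since each sheet has at most one parent. The remaining part is the adjoint of the latter. ∎

### 3.3 A small sample removes the short cycles

Let $V_o$ be the ball of radius $k$ about $o$ in $\mathcal G$, so that $|V_o|\le s^{k+1}$.

**Lemma 3.4.** *Given $k\ge1$ and $\varepsilon>0$, there are $C$ and an even $\rho\ge20k$ such that the following holds for large $s$. Let $H$ be a graph on $[p]$, and for each $o$ let $\mu_o$ be a probability measure on $V_o$. Then there are a set $Z$ of at most $CpD$ edges of $\mathcal G$, sets $S_o\subset V_o$, and sets $\mathcal R_o$ of edges inside $S_o$, such that:*

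1. *$p^{-1}\sum_o\mu_o(S_o^c)\le\varepsilon$.*
2. *The symmetric matrix with entries $|\Phi_{ab}|$ on $\mathcal R_o$ and $0$ elsewhere has norm at most $\varepsilon$.*
3. *Suppose that a walk of length at most $k$ stays in $S_o$, avoids $\mathcal R_o$, and has ends at $H$-distance at most $1$. Then it has label $1$ in every closed bundling whose graph contains $H\cup Z$.*

*Proof.* Put $K=s^{\delta/4}$, $\theta=s^{-\delta/3}$, $T=k\lceil32(k+1)/(\delta\varepsilon)\rceil$ and $\rho=20^T$.

**Step 1: sampling.** In each of $T$ rounds, draw two independent samples of edges. Each sample contains each edge $e$ independently with probability $1-e^{-Dw(e)}$. Let $Z$ be their union. Then $E|Z|\le2TpD$.

Let $d_t$ be the distance in the union of $H$ and the first $t$ rounds, and let $\ell_t=20^t$. Call $a,b$ *$t$-near* if $d_t(a,b)\le\ell_t$. For a given root $o$, let $\nu_t(b)$ be the $\mu_o$-mass of the points $t$-near $b$. It increases with $t$, and
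$$\sum_b\mu_o(b)\log\frac{\nu_T(b)}{\nu_0(b)}\le\sum_b\mu_o(b)\log\frac1{\mu_o(b)}\le(k+1)\log s .$$
By Markov's inequality, there is a nonrandom $t_0\in\{0,k,\dots,T-k\}$ such that the points with $\nu_{t_0+k}(b)>K\nu_{t_0}(b)$ have expected mass at most $\varepsilon/8$, averaged over $o$. Shift the indices so that $t_0=0$. We still have $\ell_{t+1}=20\ell_t$ and $1\le\ell_0<\ell_k\le\rho$. Below, $0\le t<k$.

**Step 2: clusters.** Fix $o$, and process $V_o$ in decreasing order of $\nu_0$. Assign each point to an existing center within $d_0$-distance $2\ell_0$, or make it a new center if there is none. This partitions $V_o$ into *clusters*, ordered by their time of creation. Write $U_b$ for the cluster of $b$.

Let $\mathcal X_t(U)$ be the set of clusters earlier than $U$ whose centers are within $d_{t+1}$-distance $8\ell_t$ of the center of $U$. Call $U$ *good* if $|\mathcal X_t(U)|\le K$ for all $t$.

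The $d_0$-balls of radius $\ell_0$ about the centers are disjoint. For a cluster in $\mathcal X_t(U_b)$, this ball has mass at least $\nu_0(b)$ and consists of points $k$-near $b$. Hence $U_b$ is good whenever $0<\nu_k(b)\le K\nu_0(b)$. Let $S_o$ be the union of the good clusters.

**Step 3: few connections lead to earlier clusters.** Let $\mathcal Y$ be the union of the clusters earlier than $U$ that are not in $\mathcal X_t(U)$. Put $c_t(U,a)=\infty$ if $a$ is $t$-near a point of $\mathcal Y$. Otherwise let $c_t(U,a)$ be the number of edges with one end $t$-near $a$ and the other end in $\mathcal Y$.

Call an arc $(b,a)$ *$t$-long* if $d_{t+1}(b,a)>8\ell_t$. We claim that, with probability tending to one as $s\to\infty$, all good $U$ and all $t$ satisfy
$$\sum_{\substack{b\in U\\(b,a)\ t\text{-long}}}w(b,a)\min\{c_t(U,a),\sqrt s\}\le\theta.\tag{3.2}$$

Condition on the rounds up to $t$, and put $w_U(a)=\sum_{b\in U}w(b,a)$. Call $a$ *heavy* if
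$$\sum_{a':\,d_t(a,a')\le2\ell_t}w_U(a')>K/D .$$
For heavy $a$, round $t+1$ contains one of the edges counted here with probability at least $1-e^{-K/2}$. In that event no arc from $U$ to $a$ is $t$-long. There are only $s^{O(k)}$ relevant pairs $(U,a)$. So it suffices to bound the sum over the points $a\notin U$ that are not heavy.

Fix a possible value $\mathcal X$ of $\mathcal X_t(U)$, with $|\mathcal X|\le K$, and define $\mathcal Y$ and $c_t$ from it. Suppose that the sum of $w_U(a)\min\{c_t(U,a),\sqrt s\}$ over these points exceeds $\theta$. For each such $a$, choose a set $E(a)$ of $\min\{c_t(U,a),\lceil\sqrt s\,\rceil\}$ of the counted edges. If $c_t(U,a)=\infty$, use dummy edges private to $a$.

Let $I_a$ be the event that the first sample of round $t+1$ contains an edge from $U$ to $a$. Its probability $\pi_a$ lies between $Dw_U(a)/(2K)$ and $Dw_U(a)$. Let $J_e$ be the event that the second sample contains $e$, thinned to have probability $\pi=D/(2s)$. Give the dummy edges independent events of the same probability. All these events are independent.

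If $I_a\cap J_e$ occurs for some $e\in E(a)$, then a cluster in $\mathcal Y$ belongs to $\mathcal X_t(U)$, so $\mathcal X_t(U)\ne\mathcal X$. The expected number of such pairs is
$$\Lambda=\sum_a\pi_a\pi|E(a)|\ge s^{2\delta}\theta/(4K).$$
For a fixed edge $e$, the points $t$-near one end are within $2\ell_t$ of one another. Since they are not heavy, $\sum_{a:\,e\in E(a)}\pi_a\le2K$. Hence the sum of joint probabilities over overlapping ordered pairs, including equal pairs, is
$$\Lambda'\le\Lambda(1+\pi\lceil\sqrt s\,\rceil+2K)\le4s^\delta\Lambda .$$
By the inequality of Janson (1990), no pair occurs with probability at most
$$\exp\{-\Lambda^2/(2\Lambda')\}\le\exp(-s^{5\delta/12}/32).$$
There are $\exp\{O(ks^{\delta/4}\log s)\}$ choices of $(U,t,\mathcal X)$, so (3.2) follows.

If (3.2) fails for a root $o$, redefine $S_o=\emptyset$. The expected average in assertion 1 is then at most $\varepsilon/4$. By Markov's inequality, some outcome satisfies assertion 1 and has $|Z|\le8TpD$. Fix this outcome.

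**Step 4: the exceptional edges.** Call an arc $(b,a)$ inside $S_o$ *clean* if $c_t(U_b,a)=0$ for every $t$ for which it is $t$-long. Let $\mathcal R_o$ be the set of edges with neither orientation clean.

Put $(Q_t)_{ab}=|\Phi_{ab}|$ if $(b,a)$ is a $t$-long arc inside $S_o$ with $1\le c_t(U_b,a)<\sqrt s$, and $(Q_t)_{ab}=0$ otherwise. For fixed $a$, list in order the clusters $U_1,U_2,\dots$ that contribute to row $a$. Each is joined to $a$ by an edge, so
$$c_t(U_j,a)\ge\max(1,\,j-1-K)\ge j/(K+2).$$
Write $\xi_U$ for the restriction of a vector $\xi$ to $U$. Two applications of the Cauchy–Schwarz inequality give
$$(Q_t\xi)_a^2\le(K+2)(1+\log s)\sum_jc_t(U_j,a)\,|\xi_{U_j}|^2\sum_{b\in U_j}(Q_t)_{ab}^2 .$$
Summing over $a$ and using (3.2), we get $\|Q_t\|^2\le(K+2)(1+\log s)\theta\to0$.

For an edge of $\mathcal R_o$ not covered by any $Q_t$ or $Q_t^T$, each orientation is $t$-long with $c_t\ge\sqrt s$ for some $t$. By (3.1) and (3.2), the matrix of these edges has absolute row sums at most $k\theta$. This proves assertion 2.

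**Step 5: cancellation.** Arrange the non-diagonal steps of a walk from assertion 3 in a cyclic list. A *gap* is the pair formed by the head of one arc and the tail of the next. Initially every gap is $0$-near.

Suppose that the list is nonempty and all gaps are $t$-near. We will delete a known arc, or two consecutive arcs with inverse labels, leaving all gaps $(t+1)$-near. A deletion preserves the conjugacy class of the label, so at most $k$ deletions prove assertion 3.

If some arc is not $t$-long, it is known by (B1). Deleting it leaves a gap of length at most $10\ell_t$. Otherwise, give each edge in the list a clean orientation. There are two cases.

- *Two consecutive edges point into the same gap.* Write them as $(b,a)$ and $(b',a')$, with $U_{b'}$ no later than $U_b$. Since $c_t(U_b,a)=0$, the cluster $U_{b'}$ is $U_b$ or lies in $\mathcal X_t(U_b)$. Thus $d_{t+1}(b,b')\le12\ell_t$. By (B1) and (B2), the two arcs have the same label. The walk traverses them in opposite directions, so they cancel. The new gap has length at most $14\ell_t$.
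- *All edges point the same way around the cycle.* Take the clean arc $(b,a)$ with the latest $U_b$, and let $b'$ be the next tail. Since $b'$ is $t$-near $a$ and $c_t(U_b,a)<\infty$, we again have $d_{t+1}(b,b')\le12\ell_t$. So $d_{t+1}(b,a)\le13\ell_t$, and the arc is known. Deleting it leaves a gap of length at most $15\ell_t$. ∎

### 3.4 Comparison with the lift

**Proposition 3.5.** *Given $k$ and $\varepsilon>0$, there are $C$ and $\rho\ge20k$ such that, for large $s$, every $\Phi$ has a closed bundling obtained with at most $CpD\log s$ paid moves and satisfying*
$$\frac1p\sum_{d_H(a,b)\le1}\big(\Phi^j-\mathcal E(\tilde\Phi^j)\big)_{ab}^2\le\varepsilon,\qquad j\le k.\tag{3.3}$$

*Proof.* We prove (3.3) with $C_k\varepsilon^{1/3}$ on the right, which suffices. Take $\rho$ from Lemma 3.4. Write $e_o$ for the unit vector at $o$, or at $(o,1)$ in a lift.

Given a closed bundling with graph $H$, let $\mu_o(b)$ be proportional to
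$$\sum_{j=0}^k\Big\{(\Phi^je_o)(b)^2+\sum_g(\tilde\Phi^je_o)(b,g)^2\Big\}.$$
By Lemma 3.3, the normalizing constant lies in $[1,C_k]$. Apply Lemma 3.4, reveal the bundles that meet $Z$, and close the result. Call the new lift $\tilde\Phi'$.

Call an old bundle *absorbed* if it is now known, or lies in a bundle of at least twice its weight. An arc can belong to an absorbed bundle at most $1+\log_2s$ times. Start from a closure of the initial bundling and repeat the construction. Within $O(\varepsilon^{-1}\log s)$ repetitions, there is one in which the absorbed bundles have total weight at most $\varepsilon p$. We prove (3.3) for the old bundling of that repetition.

Let $\tilde\Phi_*$ be $\tilde\Phi$ with the absorbed bundles deleted. Each new bundle contains at most one unabsorbed bundle. So the unabsorbed bundles generate the same free group inside the old and the new groups, and $\tilde\Phi_*$ can be regarded as acting on either lift.

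Both $\tilde\Phi-\tilde\Phi_*$ and $\tilde\Phi'-\tilde\Phi_*$ have $2$-norm at most $\sqrt\varepsilon$ and $8$-norm at most $6$. Their $4$-norms are therefore $O(\varepsilon^{1/6})$. Hölder's inequality and Lemma 3.3 give
$$\|\tilde\Phi^j-\tilde\Phi_*^j\|_2+\|\tilde\Phi'^j-\tilde\Phi_*^j\|_2\le C_k\varepsilon^{1/6},\qquad j\le k.\tag{3.4}$$
By (3.4) and assertion 1, the parts of $\Phi^je_o$ and $\tilde\Phi'^je_o$ lying over $S_o^c$ have squared length at most $C_k\varepsilon^{1/3}$, on average over $o$.

Let $\Phi_o$ be the compression of $\Phi$ to $S_o$ with the edges of $\mathcal R_o$ deleted, and let $\tilde\Phi_o'$ be its lift under the new labels. Assertion 2 concerns absolute values, so it also bounds the norm of the lifted exceptional edges. Use the identity
$$\Phi^j-\Phi_o^j=\sum_{i<j}\Phi_o^{\,j-1-i}(\Phi-\Phi_o)\Phi^i,$$
and its counterpart in the lift together with Lemma 3.3. This gives
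$$\frac1p\sum_o\Big\{|\Phi^je_o-\Phi_o^je_o|^2+|\tilde\Phi'^je_o-\tilde\Phi_o'^je_o|^2\Big\}\le C_k\varepsilon^{1/3}.$$
By assertion 3, $(\Phi_o^je_o)(b)=(\tilde\Phi_o'^je_o)(b,1)$ whenever $d_H(o,b)\le1$. Together with (3.4), this proves the result. ∎

### 3.5 The risk of the best member of the list

*Proof of Theorem 3.1.* By scaling, take $M=1$. Put $\Phi=\Psi$ in case (C1) and $\Phi=m\Psi^{-1}$ in case (C2). Then $\Phi\in\mathbb S$. Let $\Pi$ truncate eigenvalues to $[m,M]$. This map is a contraction in $\|\cdot\|_2$, and both losses are Lipschitz on $\mathbb S$ in that norm.

**The list.** Apply Proposition 3.5 with parameters $k$ and $1/k$. Let $H$ range over the graphs that it can produce. Let $\Theta$ range over the symmetric matrices supported on $H$ and the diagonal, with at most $3ps$ nonzero entries, all in $s^{-1}\mathbb Z\cap[-s,s]$. Let $\mathcal N$ consist of the matrices $\Pi(\Theta)$ and $m\Pi(\Theta)^{-1}$.

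Since $H$ has degree at most $s^2$, Lemma 3.2 gives
$$\log|\mathcal N|\le Cp(s\log s+D\log s\log p).$$
Starting from a smaller $\delta$ gives the stated bound. Rounding the entries of $\Theta$ costs $O(s^{-1/2})$ in $\|\cdot\|_2$, and we ignore it below.

We claim that the loss bounds hold if $k$ is large enough. Otherwise there is a sequence of counterexamples $\Phi_k$, all of the same case, with $k\to\infty$ and $s\ge k$. Take their bundlings from Proposition 3.5.

**A limiting equation.** Form the tracial ultraproduct of the von Neumann algebras $M_p(\mathbb C)\otimes L(F)$, and take all limits along its ultrafilter. Consider a self-adjoint sequence whose $r$-norms are eventually bounded by one constant, for every fixed $r$. It differs from a bounded spectral truncation by a sequence tending to zero in every $r$-norm. It therefore represents an element of the ultraproduct, and this representation respects products, $\tau$ and $\mathcal E$.

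By Lemma 3.3, $\tilde\Phi_k$ represents an element $Y$. Put
$$A=\mathcal EY,\qquad X=Y-A,\qquad\Gamma(T)=\mathcal E(XTX).$$
If matrices $T_k$ represent $T$, then $\sum_\gamma X_\gamma T_kX_\gamma^T$ represents $\Gamma(T)$. By (3.3), $Y$ has the limiting moments of $\Phi_k$. Hence $m\le Y\le M$, and so $m\le A\le M$.

Decompose a walk at its first return to the initial sheet:
$$\mathcal E\{(\tilde\Phi_k-A_k)\tilde\Phi_k^j\}=\sum_{i<j}\sum_\gamma X_\gamma T_{\gamma,i}X_\gamma^T\,\mathcal E(\tilde\Phi_k^{j-1-i}).$$
Here $T_{\gamma,i}$ is $\mathcal E(\tilde\Phi_k^i)$ computed with one edge of the tree of sheets removed. The removed operator has norm $\|X_\gamma\|\le D^{-1/2}$. By Lemma 3.3, the compression of $T_{\gamma,i}-\mathcal E(\tilde\Phi_k^i)$ to the heads of $\gamma$ has norm $O(D^{-1/2})$.

Replacing $T_{\gamma,i}$ by $\mathcal E(\tilde\Phi_k^i)$ thus changes $\sum_\gamma X_\gamma T_{\gamma,i}X_\gamma^T$ by a matrix lying between $\pm O(D^{-1/2})\sum_\gamma X_\gamma X_\gamma^T$. This vanishes in the limit, so
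$$\mathcal E(XY^j)=\sum_{i<j}\Gamma(\mathcal EY^i)\,\mathcal EY^{j-1-i}.$$
Put $G=G(z)=\mathcal E(Y-z)^{-1}$. Summing the power series and continuing analytically gives
$$G^{-1}=A-z-\Gamma(G),\qquad z\notin[m,M].\tag{3.5}$$

**The spectral bound.** Put $\phi(z)=\tau(G\Gamma(G))=\tau(GXGX)$. If $\operatorname{Im}z>0$, then $V=\operatorname{Im}G$ is positive and invertible. Taking imaginary parts in (3.5) gives $V\ge G\Gamma(V)G^*$. With $J=V^{-1/2}GXV^{1/2}$, we obtain
$$|\phi(z)|=|\tau(J^2)|\le\tau(JJ^*)=\tau(V^{-1}G\Gamma(V)G^*)\le1 .$$
By conjugation and continuity, $|\phi|\le1$ off $[m,M]$.

Substitute $z=(M+m)/2-\Delta(v+v^{-1})/2$ with $|v|<1$. Since $\phi(z)=\tau(X^2)z^{-2}+O(z^{-3})$, the function has a zero of order at least two at $v=0$. The Schwarz lemma gives $|\phi|\le|v|^2$. Letting $v\to0$, and then taking $v=\zeta$, which corresponds to $z=0$, yields
$$\tau(X^2)\le\Delta^2/4,\qquad0\le\phi(0)\le\zeta^2.\tag{3.6}$$

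For real $z<m$ we also have
$$\tau\log(Y-z)=-\tau\log G+\phi(z)/2.\tag{3.7}$$
Indeed, differentiating (3.5) gives $\tau(G^{-1}G')=\tau G+\tau(G\Gamma(G'))$. So both sides of (3.7) have derivative $-\tau G$, and their difference tends to $0$ as $z\to-\infty$. From now on $G=G(0)$ and $\phi=\phi(0)$.

**Case (C1).** Take $Z_k=\Pi(A_k)$, which represents $A$. Then $L_1\to\tau(X^2)\le r_1$.

By (B1), $\tau\{A_k^j(\Phi_k-A_k)\}=0$ for $j\le\rho$. Polynomial approximation of $1/x$ gives $\tau(Z_k^{-1}\Phi_k)\to1$. Also $\tau(AG)=1+\phi$ by (3.5). Hence (3.7), Jensen's inequality and (3.6) give
$$L_2\to\tau\log A-\tau\log Y=\tau\log(G^{1/2}AG^{1/2})-\frac\phi2\le\log(1+\phi)-\frac\phi2\le r_2 .$$

**Case (C2).** Let $G_k$ be bounded real symmetric representatives of $G$. By (3.5),
$$\Theta_k=A_k-\sum_\gamma X_\gamma G_kX_\gamma^T$$
represents $G^{-1}$, whose spectrum lies in $[m,M]$. The matrix $\Theta_k$ is supported on $H$ and the diagonal.

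By (3.1), the absolute entries of the second term sum to at most $Cs\sum_\gamma w(\gamma)^2\le2Cps/D$. Discard those entries of this term that are below $s^{-1/2}$ in modulus. At most $ps$ entries remain, and the squared $2$-norm of the change is $O(s^{-\delta})$. So we may use $Z_k=m\Pi(\Theta_k)^{-1}$.

By (3.3) and polynomial approximation, $\tau(\Theta_k\Phi_k^{-1})\to\tau(G^{-1}Y^{-1})=1$. Therefore
$$L_2\to\tau\log G+\tau\log Y=\phi/2\le r_3 .$$

In both cases this contradicts the choice of the counterexamples. ∎

## 4 Lower bounds and comparison

In the lower bounds we take $\alpha=0$ and $B=0$, and fix the law of the factors. Put $\bar\lambda=(M+m)/2$. For both losses, the Bayes estimator is the posterior mean $\bar\Psi$.

### 4.1 A least favorable prior

Let $t\to\infty$, with $\log t=o(\log p)$ and $n=o(t\log p)$. Put $h=\lfloor p/4\rfloor$. Take the union of $t$ independent uniform perfect matchings between two sets of size $h$, and discard repeated edges.

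Every bipartite graph of degree at most $t$ has a signing whose adjacency matrix has norm at most $2\sqrt{t-1}$ (Marcus, Spielman and Srivastava (2015), with the Heilmann–Lieb bound). Let $W$ be such a signed matrix divided by $2\sqrt t$. Then $\|W\|\le1$. Let $\sigma$ be the semicircle law on $[-1,1]$.

**Lemma 4.1.** *Let $f$ be continuous on $[-1,1]$. Suppose that the data are generated with a covariance matrix $\Psi\in\mathbb S$ determined by $W$. For any data-dependent matrix $Z$ of bounded norm,*
$$p^{-1}\mathrm{tr}\Big[Z\Big\{f(W)-\Big(\int f\,d\sigma\Big)I\Big\}\Big]\to0\quad\text{in probability.}$$

*Proof.* We may assume that $f$ is a polynomial of degree $k$. Call a vertex *regular* if its ball of radius $k+1$ is that of the $t$-regular tree. The expected number of other vertices is $t^{O(k)}=p^{o(1)}$. So we may restrict attention to the event that there are at most $\sqrt p$ of them.

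For regular $a$, we have $f(W)_{aa}\to\int f\,d\sigma$. Also $|f(W)_{ab}|\le Ct^{-j/2}$ when $b$ is at distance $j$ from $a$.

First let $Z$ be nonrandom, and let $\mathcal J=\{(a,b):|Z_{ab}|\ge t^{-k-1}\}$. Then $|\mathcal J|\le Cpt^{2k+2}$. Irregular rows, diagonal entries and pairs outside $\mathcal J$ contribute $o(1)$ to the normalized trace.

Suppose that the normalized trace exceeds $\varepsilon$ in modulus. By the Cauchy–Schwarz inequality, for some $1\le j\le k$ there are at least $cpt^j$ paths of length $j$ whose pairs of ends lie in $\mathcal J$. An edge lies on at most $2jt^{j-1}$ directed paths of that length. So $\ell=\lceil c'pt\rceil$ of these paths are edge-disjoint.

There are at most $|\mathcal J|h^{j-1}t^j$ possible paths, when we specify the matching that contains each edge. Any $\ell$ edge-disjoint ones are all present with probability at most $(e/h)^{j\ell}$. The probability of the event is thus at most
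$$\sum_{j\le k}\frac{\{|\mathcal J|(et)^j/h\}^\ell}{\ell!}\le\exp(-c''pt\log p).$$
The mutual information between $W$ and the data is $O(np)$. By Fano's inequality, the probability for data-dependent $Z$ is $O(n/(t\log p))\to0$. ∎

Let $\mathbf f$ be a continuous symmetric $2\times2$ matrix function with spectrum in $[m,M]$. Take $\Psi=[f_{ij}(W)]$, completed by at most three diagonal entries $\bar\lambda$. Define $\Psi_0$ in the same way from the constant matrix $\int\mathbf f\,d\sigma$. Lemma 4.1 gives
$$E\|\bar\Psi-\Psi_0\|_2^2=E\,\tau\{(\bar\Psi-\Psi_0)(\Psi-\Psi_0)\}\to0 .$$
Hence the Bayes risks for $L_1$ and $L_2$ tend respectively to
$$\frac12\sum_{i,j}\mathrm{Var}_\sigma(f_{ij})\qquad\text{and}\qquad\frac12\Big\{\log\det\int\mathbf f\,d\sigma-\int\log\det\mathbf f\,d\sigma\Big\}.\tag{4.1}$$

*Proof of the lower bounds in Theorem 2.1.* Take $t=s$, and put $g(x)=1+2\zeta x+\zeta^2$. Then $\bar\lambda+\Delta x=\bar\lambda g(x)/(1+\zeta^2)$. Expansion in Chebyshev polynomials gives
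$$\int\log g\,d\sigma=\zeta^2/2,\qquad\int g^{-1}d\sigma=1 .$$
In case (C1), take $\mathbf f=(\bar\lambda+\Delta x)I_2$. Then (4.1) gives $r_1$ and $r_2$. In case (C2), take $\mathbf f=mM(\bar\lambda+\Delta x)^{-1}I_2$, which gives $r_3$. ∎

### 4.2 Sharpness of the range

*Proof of Theorem 2.2.* For part 1, take $t=\lfloor\sqrt s\rfloor$ and
$$\mathbf f=\bar\lambda I_2+\Delta\begin{pmatrix}f&g\\g&-f\end{pmatrix},\qquad f(x)=1-\frac43x^2,\quad g(x)=\frac{\sqrt8}{3}x .$$
Since $f^2+g^2=1-\frac{16}9x^2(1-x^2)\le1$, we have $\Psi\in\mathbb S$. Each row has at most $t^2\le s$ nonzero off-diagonal entries. By (4.1), the Bayes MSE tends to $\Delta^2(1/9+2/9)=\Delta^2/3$.

For part 2, the estimator $\bar\lambda I$ gives $R_1\le\Delta^2$. Suppose first that $n=o(s^\kappa\log p)$ for all $\kappa>0$. Choose an odd polynomial $f$ of degree $k$, with $|f|\le1$ on $[-1,1]$ and $\int f^2d\sigma$ arbitrarily close to $1$. Apply (4.1) with $\mathbf f=(\bar\lambda+\Delta f)I_2$ and $t=\lfloor(s/2)^{1/k}\rfloor$.

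Suppose next that $n=o(s)$. Split the variables into blocks with sizes between $s/2$ and $s$. On each block independently, take $\Psi=\bar\lambda I+\Delta OJO^T$. Here $O$ is Haar orthogonal, and $J$ is diagonal with entries $\pm1$ and $|\mathrm{tr}J|\le1$.

On each block, the posterior mean is invariant under the orthogonal maps that fix the $N$ observations. It is therefore scalar on a subspace of codimension at most $N$. Its trace is fixed and its norm is bounded, so $\|\bar\Psi-\bar\lambda I\|_2\to0$. The Bayes MSE tends to $\Delta^2$. ∎

### 4.3 Shrinkage, thresholding and the full covariance matrix

*Proof of Proposition 2.3.* Let $t\in(s/2,s]$ be a power of two, and let $O$ be an orthogonal matrix with entries $\pm t^{-1/2}$. Let $\Psi$ be block diagonal with blocks
$$\bar\lambda I+\Delta\begin{pmatrix}0&O\\O^T&0\end{pmatrix},$$
and equal to $\bar\lambda I$ on the fewer than $2t$ remaining coordinates. Its off-diagonal part has squared $2$-norm $\Delta^2-o(1)$.

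For (a), subtract any diagonal matrix from $\Psi$. The result is block diagonal, so it has a best approximation of rank at most $N$ supported on at most $N$ blocks. Since $Ns=o(p)$, the other blocks contribute at least $\Delta^2-o(1)$ to the loss.

For (b), permute the variables uniformly at random. For $a\ne b$, the prior probability that $\Psi_{ab}\ne0$ is $O(s/p)$. Compare the law of the observations on $a,b$ given $\Psi_{ab}\ne0$ with their law given $\Psi_{ab}=0$. The Kullback–Leibler divergence is $O(N/s)=o(\log p)$. Under the first law, the likelihood ratio is therefore at most $\sqrt p$ with probability tending to one. On that event, the posterior probability that $\Psi_{ab}\ne0$ is $O(s/\sqrt p)$.

Conditioning on these observations, we get
$$E\{E(\Psi_{ab}\mid\cdot)^2\}\le E\{\Psi_{ab}^2\,P(\Psi_{ab}\ne0\mid\cdot)\}=o(E\Psi_{ab}^2).$$
So each off-diagonal entry has Bayes risk $(1-o(1))E\Psi_{ab}^2$. Summing over the entries completes the proof. ∎

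*Proof of Corollary 2.4.* The lower bounds follow by taking $B=0$. For the upper bounds, use
$$\hat\Sigma_{11}=\hat\Psi+\hat B\hat\Sigma_{22}\hat B^T,$$
where $\hat B$ is the least squares estimator and $\hat\Sigma_{22}$ is the sample covariance matrix of the factors.

The quantity $pL_2/2$ is a Kullback–Leibler divergence between centered normal laws. Bound the divergence for $y$ by that for $(y,x)$, and apply the chain rule. Since $E\,\mathrm{tr}(\Sigma_{22}\hat\Sigma_{22}^{-1})=nq/(n-q-1)$, we obtain
$$EL_2(\Sigma_{11},\hat\Sigma_{11})\le EL_2(\Psi,\hat\Psi)+\frac{Mq}{m(n-q-1)}+\frac{q(q+1)}{p(n-q-1)} .$$
The last two terms tend to zero and do not involve $B$ or $\Sigma_{22}$. ∎

## 5 Concluding remarks

### 5.1 Remaining problems

- The estimators depend on $s,m,M$ and search an exponentially large list. I do not know whether a polynomial-time estimator can attain the same risk.
- Assumptions (A2) and (A3) together exclude polynomial growth of $p$ in $n$. They also leave out the boundaries between the regimes.
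- When $s\ll n\ll\sqrt s\log p$, Theorem 2.2 in general gives only a lower bound.
- For non-normal errors, only the upper bounds are proved.

### 5.2 Conclusion

- Under (A1)–(A3), the minimax MSE is asymptotically constant, although thresholding is already inconsistent. It is at most one quarter of the maximum risk of the usual shrinkage and thresholding estimators.
- In the same range, the minimax entropy risk has an explicit limit, both for the error covariance matrix and for $\Sigma_{11}$. The limit is below $\log2-1/2$ for sparse error covariance matrices and below $1/2$ for sparse error precision matrices.
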